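# Beyond 1/2 for Unconstrained Maximization of Sums of Gross Substitutes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The double greedy algorithm maximizes a non-negative submodular function within a factor of 1/2, and no algorithm making polynomially many value queries does better. We show that this barrier can be broken for every sum of gross substitutes functions. The class contains graph, digraph and hypergraph cuts, coverage and facility location objectives, matroid rank and connectivity functions, and all their non-negative combinations. We give a $(1/2+c)$-approximation for an absolute constant $c>0$. It uses only a value oracle for the sum, and places no bound on the number or arity of the summands. We also prove that a $(2/3+\varepsilon)$-approximation for this class requires exponentially many queries, and is Unique Games hard for explicit symmetric instances of bounded arity. This improves Austrin's bounds of 0.695 for general and 0.739 for symmetric functions of bounded arity.**

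***Keywords*—Submodular Functions, Gross Substitutes, Approximation Algorithms, Hardness of Approximation**

## I. Introduction

In Unconstrained Submodular Maximization (USM) one seeks a set $S\subseteq\mathcal N$ maximizing a non-negative submodular function $f$. Buchbinder, Feldman, Naor and Schwartz [2] showed that the double greedy algorithm is a $(1/2)$-approximation. This matches the value oracle lower bound of Feige, Mirrokni and Vondrák [6].

The function behind that lower bound is designed to hide a bipartition from the oracle. The functions that motivate USM look different, and some of them, such as graph cuts [10], admit better ratios. The algorithms for these special cases are tailored to a particular explicit description. It is therefore natural to ask whether a single algorithm beats double greedy on all the classical examples and their mixtures, given only the oracle that double greedy uses.

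These examples share a structure. For $S\subseteq\mathcal N$ and distinct elements $u,v$, let
$$\partial_uf(S)=f(S+u)-f(S-u),\qquad h_{uv}(S)=\partial_uf(S-v)-\partial_uf(S+v).$$
Then $h_{uv}=h_{vu}$, and $f$ is submodular exactly when every $h_{uv}(S)$ is non-negative. A submodular function is *gross substitutes* (GS) if
$$h_{uv}(S)\ge\min\{h_{uw}(S),h_{vw}(S)\}\quad\text{for all distinct }u,v,w\notin S.\tag{1}$$
This condition is equivalent to the usual economic definition and to $M^\natural$-concavity [9], [16], [17]. We require neither monotonicity nor non-negativity. The class is closed under positive scaling, adding an affine function, adding dummy elements, and the complementation $S\mapsto\mathcal N\setminus S$. Maximum weight bipartite matching, viewed as a function of the available vertices on one side, is GS [16].

A *GS sum* is a finite sum of GS functions. The following are all GS:

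- submodular functions of two elements;
- concave functions of $|S\cap T|$ for a fixed set $T$;
- unit demand functions;
- weighted matroid rank functions.

Hence GS sums include Max-Cut, Max-DiCut, hypergraph cuts, coverage and facility location with linear costs, Max-SAT with all-positive and all-negative clauses, and the matroid rank sums of [5].

### A. Our Results

**Theorem I.1.** *There is an absolute constant $c>0$ and a randomized polynomial time $(1/2+c)$-approximation algorithm for USM on non-negative GS sums. The algorithm accesses only a value oracle for the sum.*

The algorithm returns the better of the double greedy solution and a Goemans–Williamson cut in a graph of averaged second differences of $f$. We show that if the first has value close to $1/2$ of the optimum, then the second has at least $0.87$ of it.

We complement this with two lower bounds. Call $f$ *symmetric* if $f(S)=f(\mathcal N\setminus S)$ for every $S$, and let $n=|\mathcal N|$.

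**Theorem I.2.** *For every $\varepsilon>0$, a randomized $(2/3+\varepsilon)$-approximation for symmetric non-negative GS sums requires $2^{\Omega(n)}$ value queries.*

**Theorem I.3.** *Assume the Unique Games Conjecture. For every $\varepsilon>0$ there is a fixed symmetric non-negative GS sum $P$, of constant arity, such that maximizing an explicit sum of copies of $P$ within a factor of $2/3+\varepsilon$ is NP-hard.*

The tight ratio of $3/4$ for Submodular Welfare with 2 players (see [2]) can be beaten as well.

**Theorem I.4.** *There is an absolute constant $c'>0$ such that Submodular Welfare with 2 players, whose utilities are GS sums, has a randomized polynomial time $(3/4+c')$-approximation using value queries. Assuming the Unique Games Conjecture, a $(5/6+\varepsilon)$-approximation is NP-hard for explicit utilities of this kind.*

These results do not determine the optimal ratio. The constants $c$ and $c'$ are very small, and we have not optimized them. We also leave open whether sums of arbitrary submodular functions of bounded arity admit a margin over $1/2$ that is independent of the arity.

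### B. Techniques

We first prove a stability theorem for double greedy that holds for every submodular function. If the algorithm is nearly tight, then a two-dimensional restriction of the multilinear extension is close to that of a complete bipartite cut. This alone cannot help an algorithm, because the hard instance of [6] has the same property.

Condition (1) supplies the missing information. If an element interacts with two elements across the bipartition, then those two interact with each other. A GS summand with almost no interaction inside the two sides is therefore essentially a matching. Submodularity forces the effect of a matched pair to persist on all larger sets, including the random sets that the algorithm samples. So the bipartition cannot stay hidden.

For the lower bounds we add to a cut function a GS function that rewards spreading the solution evenly, and allows elements to be moved at a small price per unit of distance. An imbalance that varies slowly is too expensive to repair, and its penalty cancels the gain in the cut. An imbalance that changes abruptly is repaired almost for free. On the Boolean cube, this separates low-influence polynomials from dictators.

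### C. Related Work

Dobzinski and Vondrák [3] extended the $1/2$ bound to succinctly represented functions, assuming $RP\ne NP$. Evaluating their functions involves list decoding. For sums of functions of bounded arity, Feige et al. [6] proved NP-hardness beyond $3/4$, and beyond $5/6$ in the symmetric case. Austrin [1] lowered these bounds to $0.695$ and $0.739$ under the Unique Games Conjecture. To our knowledge, his were the best bounds in that setting.

Li, Liu and Vondrák [13] showed that a continuous form of double greedy achieves $1/2+\Omega(\delta^2)$ whenever a uniformly random set achieves at most $1/2-\delta$. Section II develops this idea into a description of the nearly tight instances. Mualem and Feldman [14] beat $1/2$ for partially monotone functions, a condition that gives nothing for cuts. Filmus, Schwartz and Smal [8] used semidefinite programming to separate explicit coverage functions from general submodular functions under a cardinality constraint.

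For two-player welfare with the stronger demand oracle, Feige and Vondrák [7] obtained $13/17$ for all submodular utilities. Exceeding $17/18$ requires exponential communication [4].

Our oracle bound uses the hidden bipartition argument of [6]. Our reduction follows the long code scheme of Khot, Kindler, Mossel and O'Donnell [12], but does not need the Majority Is Stablest theorem.

## II. Nearly Tight Instances for Double Greedy

Let $f$ be submodular, possibly with negative values, and fix a maximizer $O$. Let $\Phi(\alpha,\beta)$ be the expected value of a random set that contains each element of $O$ with probability $\alpha$ and each other element with probability $\beta$, independently. By submodularity, the polynomial $\Phi$ is concave in each variable separately.

We call $f$ *standard* if
$$f(\emptyset)=f(\mathcal N)=0,\qquad f(O)=1,\qquad \Phi(t,t)=\Phi(1-t,1-t)\ \text{ for all }t.$$
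Section III reduces the general case to this one.

Algorithm 1 is the randomized algorithm of [2], run in random order. We write $a^+=\max\{a,0\}$.

**Algorithm 1: DoubleGreedy$(f)$**

1. Give each element an independent uniform arrival time in $[0,1]$. Set $X\leftarrow\emptyset$ and $Y\leftarrow\mathcal N$.
2. For each element $u$, in order of arrival:
   - Let $a_u=\partial_uf(X)$ and $b_u=-\partial_uf(Y)$.
   - Let $p_u=a_u^+/(a_u^++b_u^+)$, or $p_u=1/2$ if the denominator is zero.
   - With probability $p_u$ add $u$ to $X$. Otherwise remove $u$ from $Y$.
3. Return $X$.

Let $B(\alpha,\beta)=\alpha+\beta-2\alpha\beta$. This is the function $\Phi$ of a complete bipartite cut of total weight one.

**Theorem II.1.** *Let $f$ be standard and $0<\varepsilon\le1$. If the expected value of Algorithm 1 is at most $1/2+\varepsilon$, then*
$$|\Phi(\alpha,\beta)-B(\alpha,\beta)|\le 12\sqrt\varepsilon/\beta\qquad\text{whenever }0<\beta\le\alpha\le1-\beta.$$

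It is enough to control $\Phi$ on the two diagonals of the square.

**Lemma II.2.** *Under the same assumptions, let $\eta=6\sqrt\varepsilon$. For every $t\in[0,1/2]$,*
$$\Phi(t,t)\ge B(t,t)-\eta\qquad\text{and}\qquad\Phi(1-t,t)\le B(1-t,t)+\eta.$$

We first derive the theorem from the lemma.

*Proof of Theorem II.1:* Fix $\beta$, and consider the concave function $D(\alpha)=\Phi(\alpha,\beta)-B(\alpha,\beta)+\eta$. The lemma gives $D(\beta)\ge0$ and $D(1-\beta)\le2\eta$. Concavity in the second variable gives $\Phi(1,\beta)\ge1-\beta$, so $D(1)\ge0$. Hence $D\ge0$ on $[\beta,1]$.

For $\beta\le\alpha\le1-\beta$, the point $1-\beta$ is a convex combination of $\alpha$ and $1$ in which $\alpha$ has weight at least $\beta$. Thus $\beta D(\alpha)\le2\eta$. The theorem follows from $0\le D(\alpha)\le 2\eta/\beta$. ∎

*Proof of Lemma II.2:* Let $X_\tau,Y_\tau$ be the two sets at time $\tau$. Put $U_\tau=Y_\tau\setminus X_\tau$ and $O_\tau=(O\cup X_\tau)\cap Y_\tau$. For an unprocessed element $u$, compute $a_u,b_u$ from the current sets. Submodularity gives $a_u+b_u\ge0$. Define
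$$g_u=\frac{(a_u^+)^2+(b_u^+)^2}{a_u^++b_u^+},\qquad d_u=|a_u^+-b_u^+|,\qquad s_u=\frac{d_u^2}{a_u^++b_u^+},$$
with $0/0=0$. Since $g_u\ge(a_u^++b_u^+)/2$, we have
$$d_u^2\le2s_ug_u\qquad\text{and}\qquad g_u+d_u\ge\max\{a_u,b_u\}.\tag{2}$$

*Step 1: the coins are nearly fair.* Let $G(\tau)=\mathbb E[f(X_\tau)+f(Y_\tau)]$ and $H(\tau)=\mathbb E f(O_\tau)$. We begin with the argument of [2].

Processing $u$ increases $f(X)+f(Y)$ by $g_u$ in expectation. Also $\partial_uf(O_\tau)\in[-b_u,a_u]$. So the expected decrease of $f(O_\tau)$ is at most $(1-p_u)a_u$ if $u\in O$, and at most $p_ub_u$ otherwise. Both quantities are at most
$$\frac{a_u^+b_u^+}{a_u^++b_u^+}=\frac{g_u-s_u}2.$$
Thus $f(X_\tau)+f(Y_\tau)+2f(O_\tau)$ increases by at least $s_u$ in expectation. It starts at $2$ and ends at four times the output value. Therefore
$$2\le G(\tau)+2H(\tau)\le2+4\varepsilon.\tag{3}$$
Evaluating each element at its arrival, we also get $\mathbb E\sum_us_u\le4\varepsilon$ and $\mathbb E\sum_ug_u=G(1)\le2$.

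Let $I(\tau)$ be the expected sum of $d_u$ over the arrivals up to time $\tau$, and let $I=I(1)$. By (2) and Cauchy–Schwarz, $I\le4\sqrt\varepsilon$.

*Step 2: the trajectory.* Each element of $U_\tau$ arrives at rate $1/(1-\tau)$. Using (2), submodularity and (3), in this order,
$$\begin{aligned}(1-\tau)\big(G'(\tau)+I'(\tau)\big)&=\mathbb E\sum_{u\in U_\tau}(g_u+d_u)\ \ge\ \mathbb E\Big[\sum_{u\in U_\tau\cap O}a_u+\sum_{u\in U_\tau\setminus O}b_u\Big]\\&\ge 2H(\tau)-G(\tau)\ \ge\ 2(1-G(\tau)).\end{aligned}$$
Hence the derivative of $(1-G(\tau))/(1-\tau)^2$ is at most $I'(\tau)/(1-\tau)^2$. Integrating from $G(0)=0$ gives $1-G(\tau)\le(1-\tau)^2+I$. Set $\tau=2t$ and apply (3) again:
$$G(2t)\ge4t(1-t)-I,\qquad H(2t)\le1-2t(1-t)+2\varepsilon+I/2.\tag{4}$$

*Step 3: replacing the coins by fair ones.* Fix the arrival times and a set $T\in\{\emptyset,O,\mathcal N\}$. Consider the value $f((T\cup X_{2t})\cap Y_{2t})$. In the $j$th hybrid process, the first $j$ arrivals follow Algorithm 1 and all later ones use fair coins.

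Consecutive hybrids differ only in the coin of one element $u$. Changing its outcome changes the value by $\partial_uf(W)$, where $W$ lies between the sets $X,Y$ held when $u$ arrives. This marginal has absolute value at most $a_u^++b_u^+$, and $|p_u-1/2|(a_u^++b_u^+)=d_u/2$. Summing over the hybrids and averaging over the arrival times, the expectation changes by at most $I/2$.

With fair coins, the three choices of $T$ give $\Phi(t,t)$, $\Phi(1-t,t)$ and $\Phi(1-t,1-t)=\Phi(t,t)$. So (4) implies
$$\Phi(t,t)\ge2t(1-t)-I,\qquad \Phi(1-t,t)\le1-2t(1-t)+2\varepsilon+I.$$
Finally, $2\varepsilon+I\le\eta$. ∎

## III. A $(1/2+c)$-Approximation Algorithm

We prove the following statement, which implies Theorem I.1 and is used again in Section V.

**Theorem III.1.** *There is an absolute constant $\varepsilon_0\in(0,1/4)$ and a randomized polynomial time algorithm with the following guarantee. Given a value oracle for a GS sum $f:2^{\mathcal N}\to\mathbb R$, it returns a set of expected value at least*
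$$\Big(\frac12+\varepsilon_0\Big)\max_Sf(S)+\Big(\frac14-\frac{\varepsilon_0}2\Big)\big(f(\emptyset)+f(\mathcal N)\big).$$

Let $\delta\in(0,1/10)$ be a small absolute constant, and put $\varepsilon_0=\delta^8/144$. Throughout this section, the constants in $O(\cdot)$ are absolute and do not depend on $\delta$.

Let $R(t)$ contain each element independently with probability $t$. Let $\lambda(t)=4\min\{t,1-t\}$, which is a probability density on $[0,1]$. For every unordered pair define
$$w_{uv}=\int_0^1\lambda(t)\,\mathbb E\,h_{uv}(R(t))\,dt.$$
For any weights $e$ on pairs, $\operatorname{cut}_e(S)$ denotes the total weight of the pairs separated by $S$.

**Algorithm 2: GreedyOrCut$(f)$**

1. Let $X$ be the output of Algorithm 1.
2. Draw $\lceil n^4/\delta^2\rceil$ independent sets $R(t)$, each with a fresh $t\sim\lambda$. Let $\hat w_{uv}$ be the average of $h_{uv}$ over these sets.
3. Run the Goemans–Williamson algorithm with the non-negative weights $\hat w$, obtaining a set $S$.
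4. Return the best of $X$, $S$ and $\mathcal N\setminus S$.

The main lemma says that when double greedy is nearly tight, large cuts of $w$ exist and are good solutions.

**Lemma III.2.** *Let $f$ be a standard GS sum on which Algorithm 1 has expected value at most $1/2+\varepsilon_0$. There are non-negative weights $e$ on pairs such that:*

*(a) $\operatorname{cut}_e(O)\ge2-O(\delta)$;*

*(b) $f(S)+f(\mathcal N\setminus S)\ge\operatorname{cut}_e(S)-O(\delta)$ for every $S$;*

*(c) $\|w-e\|_1=O(\delta)$.*

*Proof of Theorem III.1:* Suppose first that $f$ is standard. Since $f(S)+f(\mathcal N\setminus S)\ge0$, all values of $f$ lie in $[-1,1]$. Hence $0\le h_{uv}\le4$, and a variance bound gives $\mathbb E\|\hat w-w\|_1\le\delta$.

If Algorithm 1 has expected value more than $1/2+\varepsilon_0$, then so does Algorithm 2. Otherwise, Lemma III.2 applies. Given $\hat w$, the set $S$ has expected cut weight at least $0.878\operatorname{cut}_{\hat w}(O)$ [10]. By (a) and (c),
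$$\mathbb E\operatorname{cut}_e(S)\ge2\cdot0.878-O(\delta).$$
By (b), the better of $S$ and its complement has expected value at least $0.878-O(\delta)$. Fix $\delta$ so that this is at least $0.87$. In both cases Algorithm 2 achieves $1/2+\varepsilon_0$.

For a general GS sum, let $C=f(\emptyset)+f(\mathcal N)$ and $M=2f(O)-C$. We always keep $\emptyset$ as a candidate, and it is optimal if $M=0$. If $M>0$, define on two disjoint copies of $\mathcal N$
$$f^*(S_1,S_2)=\frac{f(S_1)+f(\mathcal N\setminus S_2)-C}{M}.$$
This is a standard GS sum with maximizer $(O,\mathcal N\setminus O)$. Algorithm 2 is invariant under positive scaling, so it can be run on $f^*$ without knowing $M$. The better of $S_1$ and $\mathcal N\setminus S_2$ has expected value at least $((1/2+\varepsilon_0)M+C)/2$, which is the claimed bound. ∎

The proof of Lemma III.2 uses condition (1) only through the next lemma.

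**Lemma III.3.** *Let $h$ be non-negative weights on the pairs of a set that is divided into two sides. Suppose $h_{uv}\ge\min\{h_{uw},h_{vw}\}$ for all distinct $u,v,w$. Let $h_\times$ be the total weight between the sides, and $h_=$ the total weight within them. There are weights $0\le e_{uv}\le h_{uv}$, supported on a matching between the sides, whose sum is at least $h_\times-2h_=$.*

*Proof:* For every $z>0$, the relation "$u=v$ or $h_{uv}\ge z$" is an equivalence relation. For $u,v$ on opposite sides, let $e_{uv}$ be the measure of the set of $z$ for which $\{u,v\}$ is a class. Clearly $e_{uv}\le h_{uv}$. If $e_{uv}>0$, then each of $u,v$ is the unique heaviest neighbor of the other. So the support of $e$ is a matching.

A class with $p$ elements on one side and $q$ on the other satisfies $pq\le2\binom p2+2\binom q2$, unless $p=q=1$. Summing over the classes and integrating over $z$ gives $h_\times\le\sum e_{uv}+2h_=$. ∎

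*Proof of Lemma III.2:* We construct $e$ from a small random set $Z$. This set depends on $O$ and appears only in the analysis.

*Choosing $Z$.* By Theorem II.1, $|\Phi-B|\le\delta^3$ on the square $[2\delta,3\delta]\times[\delta,2\delta]$. Draw $(\alpha,\beta)$ from a fixed smooth bump density, rescaled to be supported in the interior of this square. The derivatives of order $j\le2$ of this density have $L_1$ norm $O(\delta^{-j})$. Integration by parts therefore gives
$$\mathbb E\big[Q(\alpha,\beta)\,\partial(\Phi-B)(\alpha,\beta)\big]=O(\delta)\tag{5}$$
for every fixed polynomial $Q$ and every partial derivative $\partial$ of order at most two.

Put $x_u=\alpha$ for $u\in O$ and $x_u=\beta$ otherwise. Draw independent uniform variables $\xi_u\in[0,1]$, and let $Z=\{u:\xi_u\le x_u\}$. Among the pairs outside $Z$, let $h_\times(Z)$ be the sum of $h_{uv}(Z)$ over those separated by $O$. Let $h_=(Z)$ be the sum over the others.

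The quantity $\partial_uf(Z)$ does not depend on the membership of $u$, and $h_{uv}(Z)$ does not depend on that of $u$ or $v$. So (5) yields
$$\begin{aligned}
\mathbb E f(Z)&=\mathbb E\Phi=O(\delta),\\
\mathbb E\sum_{u\notin Z}\partial_uf(Z)&=\mathbb E\big[(1-\alpha)\Phi_\alpha+(1-\beta)\Phi_\beta\big]=2\pm O(\delta),\\
\mathbb E h_\times(Z)&=-\mathbb E\big[(1-\alpha)(1-\beta)\Phi_{\alpha\beta}\big]=2\pm O(\delta),\\
\mathbb E h_=(Z)&=-\tfrac12\mathbb E\big[(1-\alpha)^2\Phi_{\alpha\alpha}+(1-\beta)^2\Phi_{\beta\beta}\big]=O(\delta).
\end{aligned}\tag{6}$$

*Proof of (a).* Write $f=\sum_kf_k$ with each $f_k$ GS, and let $h^k$ denote the second differences of $f_k$. Apply Lemma III.3 to $h^k(Z)$ on $\mathcal N\setminus Z$, with the sides given by $O$. Call the resulting weights $e^k$, and extend them by zero to all pairs. Set
$$e^Z=\sum_ke^k,\qquad e=\mathbb E\,e^Z.$$
The weights $e$ are supported on pairs separated by $O$. By (6), their sum is $2\pm O(\delta)$.

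*Proof of (b).* For $W\supseteq Z$ define
$$q_k(W)=f_k(Z)+\sum_{u\in W\setminus Z}\partial_uf_k(Z)-\sum_{\{u,v\}\subseteq W}e^k_{uv},\qquad r_k(W)=q_k(W)-f_k(W).$$
We claim that $r_k$ is non-decreasing. Let $u\notin Z$. If $u$ has a partner $v\in W$ in the matching supporting $e^k$, then
$$\partial_uf_k(W)\le\partial_uf_k(Z+v)=\partial_uf_k(Z)-h^k_{uv}(Z)\le\partial_uq_k(W).$$
Otherwise $\partial_uf_k(W)\le\partial_uf_k(Z)=\partial_uq_k(W)$. This proves the claim.

Put $q=\sum_kq_k$ and $r=\sum_kr_k$. Since $r(Z)=0$, we have $0\le r(W)\le r(\mathcal N)$. Since $f(\mathcal N)=0$, we have $r(\mathcal N)=q(\mathcal N)$. By (6) and part (a),
$$\mathbb E\,r(\mathcal N)=O(\delta).\tag{7}$$

Fix $S$, and write $\bar S=\mathcal N\setminus S$. The quadratic function $q$ satisfies
$$q(Z\cup S)+q(Z\cup\bar S)=f(Z)+q(\mathcal N)+\operatorname{cut}_{e^Z}(S).$$
Consequently,
$$f(Z\cup S)+f(Z\cup\bar S)\ge f(Z)+\operatorname{cut}_{e^Z}(S)-r(\mathcal N).$$
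Apply submodularity to $S$ and $Z$, to $\bar S$ and $Z$, and to $S\cap Z$ and $\bar S\cap Z$. Adding the three inequalities gives
$$f(S)+f(\bar S)\ge f(Z\cup S)+f(Z\cup\bar S)-f(Z).$$
Thus $f(S)+f(\bar S)\ge\operatorname{cut}_{e^Z}(S)-r(\mathcal N)$. Taking expectations and using (7) proves (b).

*Proof of (c).* We first bound the total weight of $w$. Let $\varphi(t)=\Phi(t,t)$. Then $\sum_{\{u,v\}}\mathbb E h_{uv}(R(t))=-\varphi''(t)/2$. Integration by parts and Lemma II.2 give
$$\sum_{\{u,v\}}w_{uv}=4\varphi(1/2)\le2+O(\delta).\tag{8}$$
Since $e$ has total weight $2\pm O(\delta)$, it remains to prove $\sum(e_{uv}-w_{uv})^+=O(\delta)$.

Realize $R(t)$ as $\{u:\xi_u\le t\}$. For $t\ge3\delta$ it contains $Z$. Condition on $\alpha,\beta,Z$. For a pair matched by $e^k$, with $u\in O$, monotonicity of $r_k$ implies
$$\begin{aligned}h^k_{uv}(R(t))&=e^k_{uv}-\partial_ur_k(R(t)-v)+\partial_ur_k(R(t)+v)\\&\ge e^k_{uv}-\partial_ur_k(R(t)-v).\end{aligned}\tag{9}$$
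For every other pair, $h^k_{uv}(R(t))\ge0=e^k_{uv}$.

The element $v$ is absent from $R(t)$ with probability at least $1-t$, independently of the other elements. As $\partial_ur_k\ge0$,
$$\mathbb E\,\partial_ur_k(R(t)-v)\le\frac{\mathbb E\,\partial_ur_k(R(t))}{1-t}.$$
Moreover,
$$\frac d{dt}\mathbb E\,r_k(R(t))=\sum_{u\notin Z}\frac{\mathbb E\,\partial_ur_k(R(t))}{1-x_u}\ge\sum_{u\notin Z}\mathbb E\,\partial_ur_k(R(t)).$$
Each $u$ lies in at most one pair matched by $e^k$, and $\lambda(t)/(1-t)\le4$. So the expected error terms in (9), summed over the matched pairs and integrated against $\lambda$ over $[3\delta,1]$, total at most $4r_k(\mathcal N)$.

Now sum over $k$, remove the conditioning, and account for $t<3\delta$:
$$\sum_{\{u,v\}}(e_{uv}-w_{uv})^+\le4\,\mathbb E\,r(\mathcal N)+\|e\|_1\int_0^{3\delta}\lambda(t)\,dt=O(\delta).$$
Together with (8), this proves (c). ∎

## IV. Hardness Beyond 2/3

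### A. Relocation Functions

Let $\Omega$ be a finite metric space with the uniform probability measure. Inner products and norms below are taken in $L_2(\Omega)$.Fix an even integer $m$ and a price $\mu>0$, and place $m$ elements at each point of $\Omega$. A set $S\subseteq\Omega\times[m]$ determines the fraction $x(\omega)$ of chosen elements at each point $\omega$. We call $y=2x-1$ the *profile* of $S$.

Let $\psi(z)=z(1-z)$. Create $m$ slots at each point. Putting an element located at $\omega$ into the $j$th slot at $\omega'$ earns
$$\frac1{|\Omega|}\left[\psi\Big(\frac jm\Big)-\psi\Big(\frac{j-1}m\Big)-\frac{\mu\operatorname{dist}(\omega,\omega')}m\right].$$
The *relocation function* $A(S)$ is the maximum total earned by putting all elements of $S$ into distinct slots.

**Lemma IV.1.** *The function $A$ is symmetric and GS, and*
$$\frac{1-\|y\|^2}4\le A(S)\le\frac{1-2\langle y,g\rangle+\|g\|^2}4\tag{10}$$
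*for every $\mu$-Lipschitz function $g:\Omega\to\mathbb R$. In particular, $0\le A\le1/4$.*

*Proof:* Add a constant to all earnings to make them positive. This changes $A$ by a linear function. There are as many slots as elements, so a maximum weight matching now places all of $S$. Hence $A$ is GS.

By concavity of $\psi$, an optimal placement fills the slots at each point in order. Therefore
$$A(S)=\max_z\big\{\mathbb E_\omega\psi(z(\omega))-\mu\,\mathrm{Tr}(x,z)\big\}.$$
Here $z$ ranges over the functions $\Omega\to\{0,1/m,\dots,1\}$ with the same mean as $x$, and $\mathrm{Tr}$ is the minimum transportation cost. Transportation problems have integral optima, and by Kantorovich duality $\mathrm{Tr}(x,z)$ is the maximum of $\langle x-z,g\rangle$ over $1$-Lipschitz $g$. Thus $\mathrm{Tr}(1-x,1-z)=\mathrm{Tr}(x,z)$, which proves symmetry.

Taking $z=x$ proves the lower bound. For the upper bound, use the pointwise inequality $4\psi(z)\le1-2(2z-1)g+g^2$ together with $\langle x-z,g\rangle\le\mu\,\mathrm{Tr}(x,z)$. ∎

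From now on, $\Omega=\{-1,1\}^\ell$ with the Hamming distance. Suppose that the profile of $S$ is a dictator, $y(\omega)=\omega_i$. Moving half of the chosen elements across coordinate $i$ makes $z\equiv1/2$, at transportation cost $1/4$. Hence
$$A(S)\ge(1-\mu)/4\qquad\text{for dictator profiles.}\tag{11}$$

### B. The Value Oracle Model

*Proof of Theorem I.2:* Take $\ell=1$ and $n=2m$, and assign the elements to the two points by a uniformly random equipartition. Let $f$ be $2A$ plus the cut function of the complete bipartite graph between the two parts, scaled to total weight one. If the profile of $S$ is $(y_1,y_2)$, then
$$f(S)=\frac{1-y_1y_2}2+2A(S).$$
This is a symmetric non-negative GS sum bounded by $3/2$. By (11), its maximum is at least $(3-\mu)/2$.

If $|y_1-y_2|\le\mu$, we may take $g=y$ in (10), and the two bounds coincide. For such a *balanced* set,
$$f(S)=1-\frac{(y_1+y_2)^2}4=1-\Big(\frac{2|S|}n-1\Big)^2=:f_0(S)\le1.$$
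By Hoeffding's inequality for sampling without replacement, a fixed set is unbalanced with probability $e^{-\Omega(\mu^2n)}$.

Fix the random bits of an algorithm that makes $Q$ queries, and run it with the answers $f_0$. Except with probability $(Q+1)e^{-\Omega(\mu^2n)}$, all its queries and its output are balanced. In that case its run on $f$ is identical. Its expected value on $f$ is therefore at most $1+(Q+1)e^{-\Omega(\mu^2n)}$. Choosing $\mu$ small in terms of $\varepsilon$ proves the theorem. ∎

### C. Explicit Functions of Bounded Arity

We use standard Fourier notation [15]. The noise operator $T_\rho$ multiplies $\hat y(J)$ by $\rho^{|J|}$, and
$$\operatorname{Inf}_i^{\le d}(y)=\sum_{J\ni i,\ |J|\le d}\hat y(J)^2.$$
Bonami's inequality states that $\mathbb E p^4\le9^d\|p\|^4$ for every polynomial $p$ of degree at most $d$.

**Lemma IV.2.** *For every $d$ and all $\mu,\varepsilon>0$ there is $\theta>0$, independent of $\ell$, with the following property. If $p:\{-1,1\}^\ell\to\mathbb R$ has degree at most $d$, norm at most $1$, and all influences at most $\theta$, then some $\mu$-Lipschitz function $g$ satisfies $\|p-g\|\le\varepsilon$.*

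We give the reduction first, and then prove the lemma.

*Proof of Theorem I.3:* A unique game is a graph with a permutation $\pi$ of $[\ell]$ on each oriented edge $(v,v')$. A labeling $L$ satisfies the edge if $\pi(L(v))=L(v')$. The conjecture [11] asserts that for every $\zeta>0$ there is an $\ell$ for which the following is NP-hard: distinguish games in which a $1-\zeta$ fraction of the edges can be satisfied from games in which at most a $\zeta$ fraction can.

Fix a small rational $\varepsilon>0$, and set $\mu=\varepsilon$ and $\rho=1-\varepsilon$. Choose $d$ with $\rho^d\le\varepsilon$. Take $\theta$ from Lemma IV.2, and choose $\zeta<\min\{\varepsilon,2\varepsilon\theta^2/d^2\}$.

*Construction.* Each vertex $v$ receives its own copy of $\Omega\times[2]$. Write $S_v$ for the part of $S$ in this copy, and $y_v$ for its profile. Define $\omega^\pi$ by $(\omega^\pi)_{\pi(i)}=\omega_i$.

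For an edge $(v,v')$, draw $\rho$-correlated uniform points $\omega,\tilde\omega$. Pick a random element of $v$ at $\omega$ and a random element of $v'$ at $-\tilde\omega^\pi$. The probability that $S$ separates them is a weighted cut function. It equals $(1+\langle y,T_\rho y'\rangle)/2$, where
$$y=y_v,\qquad y'(\omega)=-y_{v'}(-\omega^\pi).$$
The payoff of the edge is
$$P(S)=\frac{1+\langle y,T_\rho y'\rangle}2+A(S_v)+A(S_{v'})\in[0,3/2].$$
The map $\omega\mapsto-\omega^\pi$ is an isometry. So, up to the order of its $2^{\ell+2}$ arguments, $P$ is the same symmetric GS sum for every edge. Let $f$ be the average payoff over the edges.

*Completeness.* Given a labeling $L$ that satisfies a $1-\zeta$ fraction of the edges, take $y_v(\omega)=\omega_{L(v)}$. On a satisfied edge, $y$ and $y'$ are the same dictator. By (11),
$$f(S)\ge(1-\zeta)\frac{1+\rho}2+\frac{1-\mu}2\ge\frac32-2\varepsilon.$$

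*Soundness.* Fix any $S$. Call an edge *decodable* if some coordinate has degree-$d$ influence at least $\theta$ on both $y$ and $y'$. We show that every other edge has payoff at most $1+3\varepsilon$.

Define a polynomial $p$ as follows. If $|J|\le d$ and $\hat y(J)\hat y'(J)>0$, let $\hat p(J)$ be whichever of these two coefficients has the smaller absolute value. Otherwise let $\hat p(J)=0$. Then $\|p\|\le1$. Since the edge is not decodable, all influences of $p$ are below $\theta$. Moreover,
$$\langle y+y',p\rangle-\|p\|^2=\sum_{|J|\le d}\big(\hat y(J)\hat y'(J)\big)^+\ge\langle y,T_\rho y'\rangle-\varepsilon.$$
Replacing $p$ by the function $g$ of Lemma IV.2 changes the left side by at most $5\varepsilon$. Apply (10) to $S_v$ with $g$. Apply it also to $S_{v'}$, with $g$ transformed by the same isometry and sign change that relate $y'$ to $y_{v'}$. We obtain
$$P(S)\le1+\frac12\Big(\langle y,T_\rho y'\rangle-\langle y+y',g\rangle+\|g\|^2\Big)\le1+3\varepsilon.$$

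Consequently, if $f(S)\ge1+4\varepsilon$, then at least a $2\varepsilon$ fraction of the edges are decodable. Each $y_v$ has at most $d/\theta$ coordinates of degree-$d$ influence at least $\theta$. Label $v$ by a uniformly random one of them, or arbitrarily if there are none. Each decodable edge is satisfied with probability at least $\theta^2/d^2$, so some labeling satisfies more than a $\zeta$ fraction of the edges.

It is thus NP-hard to distinguish $\max f\ge3/2-2\varepsilon$ from $\max f<1+4\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

*Proof of Lemma IV.2:* For $K\subseteq[\ell]$, let $p_K=\sum_{J\supseteq K}\hat p(J)\chi_J$. We have $\|p_K\|^2\le\theta$ for $K\ne\emptyset$, and $\sum_K\|p_K\|^2\le2^d$. Bonami's inequality gives
$$\sum_{K\ne\emptyset}\mathbb E\,p_K^4\le18^d\theta.$$
If $\omega'$ is obtained from $\omega$ by flipping a set $T$ of coordinates, then $p(\omega')=\sum_{K\subseteq T}(-2)^{|K|}p_K(\omega)$. Hence
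$$|p(\omega')-p(\omega)|\le3^{|T|}\max_{K\ne\emptyset}|p_K(\omega)|.\tag{12}$$

Let $\Lambda$ be large, and put $\sigma=\mu\,3^{-2\Lambda/\mu}$. Call $\omega$ *good* if $|p(\omega)|\le\Lambda$ and $|p_K(\omega)|\le\sigma$ for every $K\ne\emptyset$. On the good points, $p$ is $\mu$-Lipschitz. For distances up to $2\Lambda/\mu$ this follows from (12), and for larger distances from $|p|\le\Lambda$.

By Markov's inequality, the measure $\nu$ of the remaining points is at most $9^d/\Lambda^4+18^d\theta/\sigma^4$. For each $\Lambda$, we can choose $\theta$ so that $\nu\le2\cdot9^d/\Lambda^4$.

Extend $p$ from the good points by
$$\omega\mapsto\min_{\omega'\text{ good}}\{p(\omega')+\mu\operatorname{dist}(\omega,\omega')\},$$
and truncate the result to $[-\Lambda,\Lambda]$. This gives a $\mu$-Lipschitz function $g$ that agrees with $p$ on the good points. By Cauchy–Schwarz and Bonami's inequality,
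$$\|p-g\|\le(9^d\nu)^{1/4}+\Lambda\sqrt\nu=O_d(1/\Lambda).$$
This is at most $\varepsilon$ when $\Lambda$ is large enough. ∎

## V. Submodular Welfare with 2 Players

Two players have normalized monotone submodular utilities $f_1,f_2$. The goal is to maximize $f(S)=f_1(S)+f_2(\mathcal N\setminus S)$.

*Proof of Theorem I.4:* For the algorithm we use Vondrák's reduction, presented in [2]. If $f_1$ and $f_2$ are GS sums, then so is $f$. By monotonicity,
$$f(\emptyset)+f(\mathcal N)=f_1(\mathcal N)+f_2(\mathcal N)\ge\max_Sf(S).$$
Theorem III.1 therefore gives the ratio $3/4+\varepsilon_0/2$.

For the hardness, let $\tilde f$ be the function constructed in Section IV-C. Give both players the utility
$$f_1(S)=f_2(S)=\tilde f(S)+\sum_{u\in S}\tilde f(\{u\}).$$
This is a normalized GS sum. It is monotone because, by submodularity and symmetry, $\partial_u\tilde f(S)\ge\partial_u\tilde f(\mathcal N)=-\tilde f(\{u\})$.

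In each edge payoff, the singleton values of the cut sum to $2$, and those of each relocation function sum to $1/2$. Thus $\sum_u\tilde f(\{u\})=3$, and the welfare of the allocation $(S,\mathcal N\setminus S)$ is $2\tilde f(S)+3$. The optimal welfare is at least $6-4\varepsilon$ in the completeness case, and less than $5+8\varepsilon$ in the soundness case. ∎
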